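\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[square,comma,numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\f{\bm{f}}
\def\q{\bm{q}}
\def\cc{\bm{c}}
\def\ttau{\bm{\tau}}
\def\0{\bm{0}}
\def\G{\mathcal{G}}

\title{When Efficiency Parts from Equity:\\ Exact Limits of Congestion Pricing with Partial Revenue Refunds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Refunding toll revenue can remove the regressive effects of congestion pricing. Jalota et al.\ showed that, with full refunds, one scheme minimizes both total system cost and wealth inequality among the schemes that leave no user worse off. We determine how much of this guarantee survives when a fraction $\lambda>0$ of the revenue is withheld. We consider nonnegative edge tolls, arbitrary known values-of-time, and travel-time functions of elasticity at most $p$. Suppose that the untolled cost is at least $\rho>1$ times the optimum, and let $\kappa=\max\{0,1-\lambda p/(\rho-1)\}$. We prove that a share $\phi>0$ of the best attainable cost saving and a share $\psi>0$ of the best attainable reduction in the Gini coefficient can be guaranteed together if and only if $\phi\psi\le\kappa$. If tolls may change from day to day, the exact condition is $\arccos\sqrt\phi+\arccos\sqrt\psi\ge\arccos\sqrt\kappa$. We also show that $1+\lambda p$ is the exact level of inefficiency above which some improvement is always possible. The three lower bounds come from one construction, which has two origin-destination pairs and widely spread values-of-time proportional to income.
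\end{abstract}

\section{Introduction}

Road tolls can steer selfish drivers to an efficient traffic pattern~\cite{pigou}, but they can also increase wealth inequality~\cite{gemici}. A standard remedy is to return the revenue to the drivers~\cite{small,guo}. Jalota, Solovey, Gopalakrishnan, Zoepf, Balakrishnan and Pavone~\cite{jalota} gave two strong guarantees for such \emph{congestion pricing and revenue refunding} (CPRR) schemes. First, any tolls that lower the total system cost can be paired with refunds that leave no user worse off and do not increase inequality. Second, among these \emph{user-favorable} schemes, a single one is best for both cost and inequality.

Both guarantees assume that all of the revenue is refunded. In practice, part of it is committed to transit or to running the tolling system, and Jalota et al.\ propose this case as a direction for further work. One might expect a small withheld share to cause only a small conflict between the two objectives. We show that the conflict can be total for every positive share, and we find the exact trade-off as a function of the inefficiency of the untolled network.

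\paragraph{Contributions.}
We use the complete-information model of~\cite{jalota}, with nonnegative tolls, and refund only a fraction $1-\lambda$ of the revenue. Travel times satisfy $xt'(x)\le p\,t(x)$, as do polynomials of degree $p$ with nonnegative coefficients. Let $C$ be the total system cost, $C_{\0}$ its untolled value, $C^*$ its minimum, and $\Pi$ the toll revenue. After refunds, users bear the \emph{net cost} $N=C+\lambda\Pi$.

\begin{enumerate}
\item \emph{We characterize the possible trade-offs between system cost and net cost.} Marginal cost pricing shows that undominated outcomes satisfy $C\le N\le(1+\lambda p)C$. We prove that there is no other restriction. Any finite list of points in this cone describes, up to domination and an arbitrarily small error, all that tolls can achieve in some network with two origin-destination (O-D) pairs (Theorem~\ref{thm:menu}).

\item \emph{We find the exact threshold for Pareto improvement.} If $C_{\0}>(1+\lambda p)C^*$, every user can be made strictly better off. With any smaller factor, there are instances in which no user-favorable scheme improves cost or inequality at all (Corollary~\ref{cor:threshold}).

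\item \emph{We find the exact trade-off between efficiency and equity.} On instances with $C_{\0}\ge\rho C^*$, positive shares $\phi$ of the best cost saving and $\psi$ of the best Gini reduction can be guaranteed together if and only if
\[
\phi\psi\le 1-\frac{\lambda p}{\rho-1}
\]
(Theorem~\ref{thm:static}). In particular, no positive shares can be guaranteed when $\rho\le1+\lambda p$.

\item \emph{We find the exact trade-off when tolls may be rotated.} Using different tolls on different days recovers part of the loss, and two toll vectors give the best worst-case guarantee (Theorem~\ref{thm:rotation}).
\end{enumerate}

The positive halves of these statements are short, and the main work lies in the matching examples. These use a very wide range of values-of-time. We also give a four-edge example, with two arbitrarily close values-of-time, in which the conflict is already total (Proposition~\ref{prop:small}).

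\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:menu} gives the main construction. Sections~\ref{sec:pareto} and~\ref{sec:optimal} apply it to Pareto improving and to optimal schemes. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the scope of the results and open questions. Two preliminary lemmas are proved in the appendix.

\section{Related Work}\label{sec:related}

Guo and Yang~\cite{guo} showed that, with full refunds, every group of users can be made better off exactly when tolls reduce the total system cost. Gemici et al.~\cite{gemici} studied the effect of unrefunded tolls on the Gini coefficient, including its trade-off with efficiency on parallel links. Maheshwari et al.~\cite{maheshwari} design tolls for efficiency and equity and evaluate them on the San Francisco Bay Area. The closest work to ours is~\cite{jalota}, whose model and metrics we adopt. Its Proposition~1 and Theorem~1 treat the case $\lambda=0$ of the questions in our Sections~\ref{sec:pareto} and~\ref{sec:optimal}.

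The case $\lambda=1$ has been studied as the minimization of travel time plus tolls. Cole, Dodis and Roughgarden~\cite{cdr} compared tolls with edge removal for homogeneous users. We use their observation that a prohibitive toll closes an edge without collecting anything. Karakostas and Kolliopoulos~\cite{kk} bounded the disutility caused by tolls that induce an optimal flow, and later work improved on the untolled guarantee for homogeneous users on parallel links~\cite{cmp,wang}. Our lower bounds hold against all nonnegative tolls, including those that give up efficiency in order to collect less. In general they cannot be reached with homogeneous users, for whom $C_{\0}/C^*$ is at most $4/3$ with affine travel times and $O(p/\log p)$ with polynomials of degree $p$~\cite{roughgarden}.

The idea that money is lost in redistribution is Okun's leaky bucket~\cite{okun}, and Polinsky and Shavell~\cite{polinsky} studied Pigouvian taxes with administrative costs. Our Lemma~\ref{lem:module} sums incentive constraints in the manner of Myerson~\cite{myerson}. Hartline and Roughgarden~\cite{hartline} used this method to analyze mechanisms whose payments are lost. We are not aware of earlier tight bounds on the trade-off between efficiency and inequality under partial refunds.

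\section{Preliminaries}\label{sec:model}

This section recalls the model of~\cite{jalota}, adds partial refunds, and defines the two benchmarks.

\subsection{Traffic Flow and Tolls}

The road network is a directed graph with edge set $E$, and parallel edges are allowed. Throughout, $p\ge1$ is fixed. Each edge $e$ has a nonnegative, nondecreasing, continuously differentiable travel time $t_e$ with
\begin{equation}\label{eq:elasticity}
x\,t_e'(x)\le p\,t_e(x)\qquad\text{for all }x\ge0 .
\end{equation}
Constant travel times are allowed, as in~\cite[Proposition 2]{jalota}.

There is a finite set $\G$ of user groups. Group $g$ has an O-D pair, a demand $d_g>0$, a value-of-time $v_g>0$ and an ex-ante income $q_g^0>0$. A flow $\f$ splits each demand among the paths of its O-D pair. We write $x_e^g$ for the flow of group $g$ on edge $e$, and $x_e=\sum_g x_e^g$.

\begin{definition}[Outcome]
An \emph{outcome} is a toll vector $\ttau\ge\0$ together with a flow $\f$ in which each group $g$ uses only paths $P$ that minimize $\sum_{e\in P}(v_gt_e(x_e)+\tau_e)$. We denote this minimum by $\mu^g$.
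\end{definition}

Thus $\f$ is an exogenous equilibrium in the terminology of~\cite{jalota}. If the tolls admit several equilibria, the planner may choose one. The total system cost and the revenue are
\[
C=\sum_{e}\sum_g v_gx_e^gt_e(x_e),\qquad \Pi=\sum_e\tau_ex_e .
\]
Summing the costs of all users gives
\begin{equation}\label{eq:identity}
\sum_g d_g\mu^g=C+\Pi .
\end{equation}
Untolled equilibria exist and all have the same edge travel times~\cite{beckmann}. We write $\mu_{\0}^g$ and $C_{\0}$ for their costs, and $C^*$ for the minimum of $C$ over all flows.

\subsection{CPRR Schemes with Partial Refunds}

Fix a withheld share $\lambda\in(0,1]$.

\begin{definition}[Schemes and Rotations]
A \emph{scheme} is an outcome together with lump-sum refunds $r_g\in\mathbb R$ such that $\sum_g d_gr_g=(1-\lambda)\Pi$. It is \emph{user-favorable} if $\mu^g-r_g\le\mu_{\0}^g$ for every $g$. A \emph{rotation} is defined in the same way from finitely many outcomes, each used on a positive fraction of days, with $\mu^g$, $C$ and $\Pi$ replaced by their averages.
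\end{definition}

As in~\cite{jalota}, refunds may depend on the group and may be negative. The ex-post income of group $g$ is $q_g=q_g^0-\beta(\mu^g-r_g)$. The constant $\beta>0$ is part of the instance, and is small enough that the untolled ex-post incomes $\tilde q_g=q_g^0-\beta\mu_{\0}^g$ are positive.

\subsection{Efficiency and Equity Benchmarks}

For an outcome or a rotation, define the \emph{net cost}, the \emph{saving} and the \emph{surplus} by
\[
N=C+\lambda\Pi,\qquad \Gamma=C_{\0}-C,\qquad S=C_{\0}-N .
\]
Note that $S\le\Gamma$. The first part of the following lemma adapts~\cite[Lemma 2]{jalota}.

\begin{lemma}[Surplus]\label{lem:surplus}
Fix an outcome, or the outcomes and fractions of a rotation. The ex-post incomes reachable by user-favorable refunds are exactly the vectors $\tilde\q+\beta\cc$ with $\cc\ge\0$ and $\sum_g d_gc_g=S$. In particular, such refunds exist if and only if $S\ge0$. Moreover, among outcomes with $S\ge0$, the saving and the surplus attain maxima, denoted $\Gamma^*$ and $S^*$.
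\end{lemma}

We measure inequality by the discrete Gini coefficient
\[
W(\q)=\frac{\sum_{g,g'}d_gd_{g'}|q_g-q_{g'}|}{2\,(\sum_g d_g)(\sum_g d_gq_g)} .
\]
The largest reduction in inequality that a surplus $S\ge0$ allows is
\[
\Delta(S)=W(\tilde\q)-\min\Big\{W(\tilde\q+\beta\cc):\cc\ge\0,\ \sum_g d_gc_g=S\Big\}.
\]

\begin{lemma}[Gini Reduction]\label{lem:gini}
\begin{enumerate}
\item[(i)] $\Delta$ is nondecreasing, $\Delta(0)=0$, and $\Delta(\alpha S)\ge\alpha\Delta(S)$ for $\alpha\in[0,1]$.
\item[(ii)] Suppose that there are at least two groups and that exactly one has the lowest ex-ante income. Let $\eta>0$. If $\beta$ is small enough, then $\Delta(S)>0$ and $\Delta(\alpha S)\le(\alpha+\eta)\Delta(S)$ for all $S\in(0,C_{\0}]$ and $\alpha\in[0,1]$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{sec:proofs}. They show that the best saving of a user-favorable scheme is $\Gamma^*$ and that the best Gini reduction is $\Delta(S^*)$.

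\begin{definition}[$(\phi,\psi)$-Optimality]
A user-favorable scheme or rotation with ex-post incomes $\q$ is \emph{$(\phi,\psi)$-optimal} if $\Gamma\ge\phi\,\Gamma^*$ and $W(\tilde\q)-W(\q)\ge\psi\,\Delta(S^*)$.
\end{definition}

Both benchmarks already account for the withheld revenue. Hence $\phi$ and $\psi$ measure only the conflict between the two objectives. With full refunds, a $(1,1)$-optimal scheme exists~\cite[Theorem 1]{jalota}.

\section{Attainable Costs under Partial Refunds}\label{sec:menu}

In this section we determine which sets of pairs $(C,N)$ a network can offer. We first record a restriction that holds in every instance, and then show that it is the only one.

\subsection{Characterization of Attainable Costs}

The restriction comes from the marginal cost tolls of Yang and Huang~\cite{yang}.

\begin{lemma}[Marginal Cost Outcome]\label{lem:marginal}
Every instance has an outcome with $C=C^*$ and $\Pi\le pC^*$.
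\end{lemma}

\begin{proof}
Take a flow that minimizes $C$, and set $\tau_e=t_e'(x_e)\sum_g v_gx_e^g\ge0$. The derivative of $C$ with respect to the flow of group $g$ on path $P$ is $\sum_{e\in P}(v_gt_e(x_e)+\tau_e)$. At a minimum, each group uses only paths on which this derivative is smallest, so we have an outcome. By~\eqref{eq:elasticity}, $\Pi=\sum_e x_et_e'(x_e)\sum_g v_gx_e^g\le pC^*$.
\end{proof}

An outcome with $N>(1+\lambda p)C$ is therefore dominated in both coordinates by the marginal cost outcome. So undominated outcomes lie in the cone $C\le N\le(1+\lambda p)C$, and the untolled outcome lies on its edge $N=C$. The main result of this section is a converse.

\begin{theorem}[Attainable Costs]\label{thm:menu}
Let $K\ge1$, and let the points $(\gamma_i,\nu_i)$, $0\le i\le K$, satisfy $0<\gamma_i\le\nu_i\le(1+\lambda p)\gamma_i$ and $\gamma_0=\nu_0$. For every $\varepsilon>0$ there is an instance in which:
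\begin{enumerate}
\item[(a)] $|C_{\0}-\gamma_0|\le\varepsilon$;
\item[(b)] for each $i\ge1$, some outcome has $|C-\gamma_i|\le\varepsilon$ and $|N-\nu_i|\le\varepsilon$;
\item[(c)] every outcome either has $C\ge C_{\0}$, or has $C\ge\gamma_i-\varepsilon$ and $N\ge\nu_i-\varepsilon$ for some $i\ge1$.
\end{enumerate}
The instance has two O-D pairs, travel times of the form $a+bx^p$ with $a,b\ge0$, and distinct values-of-time proportional to incomes.
\end{theorem}

The proof has two parts. We first build, for each point, a small network in which no tolls do much better than that point. We then connect these networks so that at most one of them is usable at a time.

\subsection{A Network in which Tolls Cannot Be Cheap}

Fix integers $J\ge2$ and $n>pJ$, and put $h=J/(J-1)$ and $m=n+J$. The \emph{commuters} are $n+1$ groups with a common O-D pair and
\[
v_k=h^{-(p+1)k}\quad(0\le k\le n),\qquad d_0=J,\qquad d_k=h^k\quad(1\le k\le n).
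\]
Since $J(h^k-h^{k-1})=h^k$, we have
\begin{equation}\label{eq:cumulative}
d_0+\dots+d_k=Jh^k=Jd_k\qquad(1\le k\le n).
\end{equation}
Let $D=\sum_k d_k$ and $U=\sum_k v_kd_k$. For $a,b\ge0$, an \emph{$(a,b)$-module} is an edge of constant travel time $a/U$ followed by $m$ parallel edges, each of travel time $(b/m)x^p$. No other edge touches its middle node. Put
\[
\xi=\frac{n-pJ}{n+J},\qquad \theta=J\big(1-h^{-(p+1)}\big).
\]
Then $\theta\to p+1$ as $J\to\infty$, and $\xi\to1$ as $n\to\infty$ with $J$ fixed.

\begin{lemma}[Cost of a Module]\label{lem:module}
\begin{enumerate}
\item[(i)] Suppose that all commuters, and no other users, cross an $(a,b)$-module. Its parallel edges can be tolled and assigned to the commuters so that nobody prefers another of these edges, and the module contributes $a+b$ to $C$ and $pb$ to $\Pi$.
\item[(ii)] Consider an outcome in any network that contains an $(a,b)$-module. Suppose that every path used by commuters either crosses the module or has travel time at least $a/U+(p+1)(b/m)h^{pn}$. Then
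\[
C\ge a+\xi b\qquad\text{and}\qquad N\ge a+(1-\lambda+\lambda\theta)\,\xi b .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Spread group $0$ evenly over $J$ parallel edges, and give each other group an edge of its own. The edges of group $k$ then have load $h^k$. Charge $(b/m)p/x$ on a parallel edge of load $x$. Such an edge costs a member of group $k$ the amount $(b/m)(v_kx^p+p/x)$, which is minimized at $x=v_k^{-1/(p+1)}=h^k$. Each parallel edge contributes $b/m$ to $C$ and $pb/m$ to $\Pi$, and the constant edge contributes $a$ to $C$.

(ii) Write the average travel time of group $k$ as $a/U+T_k$, where $T_k\ge0$ by hypothesis. Let $\pi_k\ge0$ be its average toll, and define
\[
A=\sum_{k=1}^n d_kv_kT_k .
\]
Then $C\ge a+A$. We show that $C+\Pi\ge a+\theta A$ and that $A\ge\xi b$. Since $N=(1-\lambda)C+\lambda(C+\Pi)$, these two bounds prove the claim.

For the first bound, let $z_k=v_kT_k+\pi_k$, so that $\mu^k=v_ka/U+z_k$. Group $k+1$ may use any path of group $k$. Averaging over these paths gives
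\[
z_{k+1}\le v_{k+1}T_k+\pi_k=z_k-(\theta/J)\,v_kT_k\qquad(0\le k<n).
\]
Also $z_n\ge v_nT_n\ge(\theta/J)v_nT_n$. Hence $z_i\ge(\theta/J)\sum_{k\ge i}v_kT_k$ for all $i$. By~\eqref{eq:identity} and~\eqref{eq:cumulative},
\[
C+\Pi\ge a+\sum_{i=0}^n d_iz_i\ge a+\frac{\theta}{J}\sum_{k=0}^n(d_0+\dots+d_k)\,v_kT_k\ge a+\theta A .
\]

For the second bound, let $y_e=\sum_{k\ge1}h^{-k}x_e^k$ for each parallel edge $e$. H\"older's inequality and the convexity of $y^{p+1}$ give
\[
x_e^p\sum_{k\ge1}v_kx_e^k\ge y_e^{p+1}\ge(p+1)y_e-p .
\]
The left side, multiplied by $b/m$, is the contribution of edge $e$ to $A$. A unit of group $k\ge1$ that avoids the module contributes at least $v_k(p+1)(b/m)h^{pn}\ge(b/m)(p+1)h^{-k}$. Adding all contributions and using $h^{-k}d_k=1$, we obtain
\[
A\ge\frac bm\Big((p+1)\sum_{k=1}^n h^{-k}d_k-pm\Big)=\frac bm\,(n-pJ)=\xi b.\qedhere
\]
\end{proof}

Taking $a=0$ and $b=1$ gives a network of identical parallel links with $C^*\le1$ in which every outcome has $N\ge(1-\lambda+\lambda\theta)\xi$. This bound can be made arbitrarily close to $1+\lambda p$. Thus, even with one O-D pair, no choice of tolls has a better worst-case ratio $N/C^*$ than marginal cost pricing.

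\subsection{Proof of Theorem~\ref{thm:menu}}

Put $b_i=(\nu_i-\gamma_i)/(\lambda p)$ and $a_i=\gamma_i-b_i$. Both are nonnegative, and
\[
a_i+b_i=\gamma_i,\qquad a_i+(1+\lambda p)b_i=\nu_i,\qquad b_0=0 .
\]
Choose $J$, and then $n$, so that for every $i$ the two bounds of Lemma~\ref{lem:module}(ii) for $(a_i,b_i)$ are at least $\gamma_i-\varepsilon$ and $\nu_i-\varepsilon$. Next fix
\[
L>\max_i\big\{a_i/U+(p+1)(b_i/m)h^{pn}\big\},\qquad T=(K+1)L+K(2K)^pL .
\]
A last parameter $M$ will be taken large, with all of the above fixed.

\paragraph{The instance.}
The commuters travel from $s$ to $u$. One further \emph{background} group travels from $s'$ to $u'$, with demand $M$ and value-of-time $M^{-2}<v_n$. Incomes are proportional to values-of-time.

For each ordered pair $i\ne j$ in $\{0,\dots,K\}$ there is a \emph{gate} $e_{ij}$. This is an edge with two endpoints of its own and travel time $L(2Kx/M)^p$. Gate $e_{ij}$ lies on lane $i$ and on route $j$, which are defined as follows.
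\begin{itemize}
\item \emph{Route $j$} starts at $s$, passes through the $K$ gates $e_{ij}$ in decreasing order of $i$, and then crosses an $(a_j,b_j)$-module that ends at $u$. Consecutive pieces are joined by new edges of travel time $0$.
\item \emph{Lane $i$} starts at $s'$, passes through the $K$ gates $e_{ij}$ in increasing order of $j$, and ends at $u'$. Consecutive pieces are joined by $K+1$ new edges, called \emph{links}. Each link has constant travel time $L$, except that the first link of every lane $i\ge1$ has constant travel time $(p+1)T$.
\end{itemize}
We use three facts about the paths of this network.
\begin{enumerate}
\item[(F1)] A path from $s$ to $u$ either follows one route throughout, or contains a link and so has travel time at least $L$.
\item[(F2)] Every path from $s'$ to $u'$ other than lane $0$ has travel time at least $(p+1)T$.
\item[(F3)] Every path from $s'$ to $u'$ contains a gate of every route, with at most one exception.
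\end{enumerate}
Fact (F1) is immediate. For the others, note that a path from $s'$ to $u'$ never enters a module. It can change lanes only by moving along a route, and this lowers the lane index. So a path that starts on lane $0$ stays there, which gives (F2).

For (F3), give $s'$ position $-1$, gate $e_{ij}$ position $j$, and $u'$ position $K+1$. Moving along a route preserves the position. Every link raises it by one, except for one link of each lane $i$, which goes from position $i-1$ to position $i+1$. A path that missed two routes $j<j'$ would therefore use lane $j$ before lane $j'$. This is impossible, because the lane index never increases.

\paragraph{Proof of (a).}
Send the background group along lane $0$ and the commuters along route $0$. Their travel times are $T$ and $\gamma_0/U+\delta$, where $\delta=KL(2KD/M)^p$ tends to $0$ as $M\to\infty$. For large $M$ we have $\gamma_0/U+\delta<L$. Every route $j\ge1$ contains the gate $e_{0j}$, which has load $M$ and travel time at least $L$. By (F1) and (F2), this flow is an untolled equilibrium. Hence
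\begin{equation}\label{eq:untolled}
C_{\0}=(\gamma_0+U\delta)+T/M,
\end{equation}
which tends to $\gamma_0$.

\paragraph{Proof of (b).}
Send the background group along lane $i$ and the commuters along route $i$. In the module, use the assignment and tolls of Lemma~\ref{lem:module}(i). Put a prohibitive toll on every edge without flow, and leave the remaining edges untolled. Lane $i$ and route $i$ have no node in common, so this is an outcome. The travel time on lane $i$ is at most $(p+2)T$. Therefore
\[
\gamma_i\le C\le\gamma_i+U\delta+(p+2)T/M,\qquad \lambda\Pi=\lambda pb_i=\nu_i-\gamma_i ,
\]
which gives (b) for large $M$.

\paragraph{Proof of (c).}
Fix any outcome. By (F3), at most one route is missed by more than $M/2$ units of background flow. Let $j$ be its index, or let $j=0$ if there is no such route. Every other route has a gate with load at least $M/(2K)$, and thus with travel time at least $L$. By (F1), every path from $s$ to $u$ either follows route $j$ or has travel time at least $L$. If $j\ge1$, Lemma~\ref{lem:module}(ii) gives $C\ge\gamma_j-\varepsilon$ and $N\ge\nu_j-\varepsilon$.

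Suppose now that $j=0$. We compare $C$ with the two terms of~\eqref{eq:untolled}. Let $y$ be the mass of commuters who do not follow route $0$. The other commuters have travel time at least
\[
\gamma_0/U+\delta(1-y/D)^p\ge\gamma_0/U+\delta-p\delta y/D .
\]
So the commuters contribute to $C$ at least
\[
\gamma_0+U\delta+y\,\big[\,v_n(L-\gamma_0/U-\delta)-Up\delta/D\,\big].
\]
The bracket does not depend on the outcome and is positive for large $M$.

Next, let $y'$ be the background flow that does not follow lane $0$. The travel time on lane $0$ is at least $T(1-y'/M)^p$. By (F2) and Bernoulli's inequality, the total travel time of the background group is at least
\[
(p+1)Ty'+MT(1-y'/M)^{p+1}\ge MT .
\]
This group therefore contributes at least $T/M$ to $C$. Hence $C\ge C_{\0}$. \qed

\section{Limits of Pareto Improving CPRR Schemes}\label{sec:pareto}

With full refunds, every user can be made strictly better off whenever $C_{\0}>C^*$~\cite{guo,jalota}. Theorem~\ref{thm:menu} gives the exact replacement for this condition.

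\begin{corollary}[Threshold for Pareto Improvement]\label{cor:threshold}
\begin{enumerate}
\item[(i)] If $C_{\0}>(1+\lambda p)C^*$, then some scheme has cost $C^*$, makes every user strictly better off, and does not increase the Gini coefficient.
\item[(ii)] For every $\rho\in(1,1+\lambda p)$, there is an instance with $C_{\0}\ge\rho C^*>0$ in which every user-favorable scheme or rotation has $C=C_{\0}$ and $\q=\tilde\q$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The outcome of Lemma~\ref{lem:marginal} has $S>0$. By Lemma~\ref{lem:surplus}, we may share this surplus equally among users. This leaves the numerator of $W$ unchanged and raises its denominator.

(ii) Choose $\rho'\in(\rho,1+\lambda p)$, and apply Theorem~\ref{thm:menu} to the points $(\rho',\rho')$ and $(1,1+\lambda p)$ with small $\varepsilon$. By Lemma~\ref{lem:marginal}, some outcome has cost $C^*$, so $|C^*-1|\le\varepsilon$ and $C_{\0}\ge\rho C^*>0$. Every outcome satisfies either $N\ge C\ge C_{\0}$ or $N\ge1+\lambda p-\varepsilon>C_{\0}$. A user-favorable scheme or rotation has average net cost at most $C_{\0}$, so each of its outcomes has $N=C=C_{\0}$. Then $S=0$, and Lemma~\ref{lem:surplus} gives $\q=\tilde\q$.
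\end{proof}

Since no income changes in part (ii), it applies to every measure of inequality.

\section{Limits of Optimal CPRR Schemes}\label{sec:optimal}

We now ask how close one scheme can come to being best for both objectives. We begin with a small example, and then give the exact answers for fixed and for rotating tolls.

\subsection{A Conflict between Two Groups}

\begin{proposition}[Total Conflict]\label{prop:small}
Let $\lambda\in(0,1]$, $v\in(0,1)$ and $\varepsilon>0$. There is an instance with four edges, affine travel times, and two groups whose values-of-time $1$ and $v$ are proportional to their incomes, with the following property. Both $\Gamma^*$ and $\Delta(S^*)$ are positive, but every user-favorable scheme with $\Gamma>\varepsilon\Gamma^*$ has $\q=\tilde\q$.
\end{proposition}

\begin{proof}
Fix $0<\delta<\min\{\lambda,\varepsilon\lambda/8\}$. By the intermediate value theorem, some $b\in[1+\delta,2)$ satisfies
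\[
b-(1-\lambda)b^2/4=1+\delta .
\]
Edges $e_1$ and $e_2$ go from $s$ to $u$, with travel times $x$ and $b$. Edge $e_3$ goes from $s'$ to $s$ with travel time $0$, and $e_4$ goes from $s'$ to $u$ with travel time $1+\delta$. The rich group has value-of-time $1$ and demand $1$ from $s$ to $u$. The poor group has value-of-time $v$ and demand $\delta$ from $s'$ to $u$. Without tolls everyone uses $e_1$, so $C_{\0}=(1+\delta)(1+v\delta)$.

Under a toll of $v\delta$ on $e_1$, it is an equilibrium for the rich to use $e_1$ and the poor to use $e_4$. This outcome has $S=(1-\lambda v)\delta>0$. The two untolled ex-post incomes are in the ratio $v$, so sharing this surplus equally strictly lowers $W$. Thus $\Delta(S^*)>0$. Under a toll of $b/2$ on $e_1$, it is an equilibrium for a mass $b/2$ of the rich to use $e_1$, the other rich users $e_2$, and the poor $e_4$. This outcome has $S=0$ and $\Gamma=\lambda b^2/4$. Thus $\Gamma^*\ge\lambda/4$.

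Now take any outcome. If $e_2$ is unused, every user has travel time at least $1$, so $\Gamma\le\delta(1+v\delta)\le2\delta\le\varepsilon\Gamma^*$. Otherwise, let $x$ be the load on $e_1$, and let $\ell$ be the part of it due to the poor. Since $e_2$ is used, the toll on $e_1$ is at least $b-x$, so $\Pi\ge x(b-x)$. Moreover,
\[
C=b-x(b-x)+v\delta(1+\delta)+\ell\,\big[\,b-(1-v)x-v(1+\delta)\,\big],
\]
and the bracket is nonnegative because $x\le1+\delta\le b$. Hence
\[
N\ge b-(1-\lambda)b^2/4+v\delta(1+\delta)=C_{\0}.
\]
A user-favorable scheme with this outcome has $S=0$, and so $\q=\tilde\q$.
\end{proof}

\subsection{The Exact Trade-off for Fixed Tolls}

Proposition~\ref{prop:small} rules out any guarantee that holds on all instances. A guarantee does hold when the untolled network is inefficient enough. For $\rho>1$, define
\[
\kappa=\max\Big\{0,\ 1-\frac{\lambda p}{\rho-1}\Big\}\in[0,1).
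\]

\begin{theorem}[Exact Trade-off]\label{thm:static}
Let $\rho>1$ and $\phi,\psi\in(0,1]$. Every instance with $C_{\0}\ge\rho C^*$ has a $(\phi,\psi)$-optimal scheme if and only if $\phi\psi\le\kappa$. If $\phi\psi>\kappa$, there is a counterexample with two O-D pairs, travel times of the form $a+bx^p$, and values-of-time proportional to incomes, valid for all sufficiently small $\beta$.
\end{theorem}

The proof uses two lemmas. The first gives two outcomes that are always available. The second shows that there may be nothing better.

\begin{lemma}[Two Available Outcomes]\label{lem:available}
If $C_{\0}\ge\rho C^*$, there is an \emph{efficient} outcome with $\Gamma=\Gamma^*$ and $S\ge\kappa\Gamma^*$, and an \emph{equitable} outcome with $S=S^*$ and $S^*\le\Gamma\le\Gamma^*$.
\end{lemma}

\begin{proof}
The equitable outcome exists by Lemma~\ref{lem:surplus}, and so does the efficient outcome when $\kappa=0$. Suppose that $\kappa>0$. The outcome of Lemma~\ref{lem:marginal} has the largest possible saving $\Gamma=C_{\0}-C^*\ge(\rho-1)C^*$. Its surplus is at least $\Gamma-\lambda pC^*\ge\kappa\Gamma\ge0$, so $\Gamma=\Gamma^*$.
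\end{proof}

\begin{lemma}[Extremal Instances]\label{lem:extremal}
Let $\kappa<\kappa'<\sigma<1$ and $\eta>0$. There is an instance of the form in Theorem~\ref{thm:menu}, with $C_{\0}\ge\rho C^*$ and $\Gamma^*,S^*>0$, in which every outcome satisfies, coordinatewise,
\[
\Big(\frac{\Gamma}{\Gamma^*},\frac{S}{S^*}\Big)\le\Big(1+\eta,\ \frac{\kappa'}{\sigma}+\eta\Big)
\qquad\text{or}\qquad
\Big(\frac{\Gamma}{\Gamma^*},\frac{S}{S^*}\Big)\le(\sigma+\eta,\ 1+\eta).
\]
\end{lemma}

\begin{proof}
Since $\kappa'>\kappa$, we have $(1-\kappa')(\rho-1)<\lambda p$. Choose $\zeta>\rho-1$ with $(1-\kappa')\zeta\le\lambda p$. Apply Theorem~\ref{thm:menu} with
\[
\gamma_0=\nu_0=1+\zeta,\qquad(\gamma_1,\nu_1)=\big(1,\,1+(1-\kappa')\zeta\big),\qquad\gamma_2=\nu_2=1+(1-\sigma)\zeta .
\]
We have $C^*\le1+\varepsilon$ and $C_{\0}\ge1+\zeta-\varepsilon$, so $C_{\0}\ge\rho C^*$ for small $\varepsilon$. By (a) and (b), two outcomes have $(\Gamma,S)$ within $2\varepsilon$ of $(\zeta,\kappa'\zeta)$ and $(\sigma\zeta,\sigma\zeta)$ in each coordinate. Both have positive surplus for small $\varepsilon$. By (a) and (c), every outcome is bounded above by one of these two points plus $2\varepsilon$ in each coordinate. This includes the outcomes with $C\ge C_{\0}$, for which $S\le\Gamma\le0$. Therefore $|\Gamma^*-\zeta|\le2\varepsilon$ and $|S^*-\sigma\zeta|\le2\varepsilon$, and the claim follows for small $\varepsilon$.
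\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Suppose that $\phi\psi\le\kappa$. Give each outcome of Lemma~\ref{lem:available} the user-favorable refunds that minimize $W$. If $S^*\ge\phi\Gamma^*$, the equitable outcome is $(\phi,1)$-optimal. Otherwise the efficient outcome has $S\ge\phi\psi\Gamma^*\ge\psi S^*$, and it is $(1,\psi)$-optimal by Lemma~\ref{lem:gini}(i).

Suppose that $\phi\psi>\kappa$. Choose $\kappa'\in(\kappa,\phi\psi)$ and $\sigma\in(\kappa'/\psi,\phi)$. Then choose $\eta>0$ with $\sigma+\eta<\phi$ and $\kappa'/\sigma+2\eta<\psi$, and take the instance of Lemma~\ref{lem:extremal}. Its outcomes do not depend on $\beta$, so we may take any $\beta$ small enough for Lemma~\ref{lem:gini}(ii). A user-favorable scheme then has either $\Gamma<\phi\Gamma^*$ or
\[
W(\tilde\q)-W(\q)\le\Delta(S)\le(\kappa'/\sigma+2\eta)\,\Delta(S^*)<\psi\,\Delta(S^*).\qedhere
\]
\end{proof}

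\paragraph{Significance of Theorem~\ref{thm:static}.}
For fixed $\rho$, the bound $\kappa$ tends to $1$ as $\lambda\to0$, in agreement with~\cite[Theorem 1]{jalota}. The convergence is not uniform in $\rho$. The guarantee depends on the ratio of $\lambda p$ to the excess cost $\rho-1$, and it vanishes when this ratio reaches one.

\subsection{The Exact Trade-off for Rotating Tolls}

The instances of Lemma~\ref{lem:extremal} offer two policies and no compromise between them. A planner can create a compromise by alternating the two. The next theorem gives the exact value of this option.

\begin{theorem}[Exact Trade-off for Rotations]\label{thm:rotation}
Let $\rho>1$ and $\phi,\psi\in(0,1]$. Every instance with $C_{\0}\ge\rho C^*$ has a $(\phi,\psi)$-optimal rotation if and only if
\begin{equation}\label{eq:angles}
\arccos\sqrt\phi+\arccos\sqrt\psi\ \ge\ \arccos\sqrt\kappa .
\end{equation}
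If~\eqref{eq:angles} holds, two outcomes suffice. If it fails, there is a counterexample of the form described in Theorem~\ref{thm:static}.
\end{theorem}

\begin{proof}
We start with a fact about segments in the plane. Let $0\le k<\sigma<1$. The point $\alpha(\sigma,1)+(1-\alpha)(1,k/\sigma)$ is coordinatewise at least $(\phi,\psi)$ exactly when
\[
\alpha\le\frac{1-\phi}{1-\sigma}\qquad\text{and}\qquad1-\alpha\le\frac{(1-\psi)\sigma}{\sigma-k}.
\]
Such an $\alpha\in[0,1]$ exists if and only if
\[
F_k(\sigma):=(1-\psi)+\frac{1-\phi}{1-\sigma}+\frac{k(1-\psi)}{\sigma-k}\ \ge\ 1 .
\]
By the Cauchy--Schwarz inequality, which is tight here (in the limit, if a numerator is zero),
\[
\inf_{k<\sigma<1}F_k(\sigma)=(1-\psi)+\frac{\big(\sqrt{1-\phi}+\sqrt{k(1-\psi)}\big)^2}{1-k}.
\]
This is at least $1$ if and only if $\sqrt{1-\phi}\ge\sqrt{\psi(1-k)}-\sqrt{k(1-\psi)}$. Write $\phi=\cos^2\omega_1$, $\psi=\cos^2\omega_2$ and $k=\cos^2\omega_3$, with angles in $[0,\pi/2]$. The condition becomes $\sin\omega_1\ge\sin(\omega_3-\omega_2)$, that is, $\omega_1+\omega_2\ge\omega_3$. So $F_k\ge1$ throughout $(k,1)$ if and only if~\eqref{eq:angles} holds with $k$ in place of $\kappa$.

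Suppose that~\eqref{eq:angles} holds, and take the two outcomes of Lemma~\ref{lem:available}. If $S^*\le\kappa\Gamma^*$, the efficient outcome gives a $(1,1)$-optimal scheme. If $S^*=\Gamma^*$, the equitable outcome does. Otherwise $\sigma=S^*/\Gamma^*$ lies in $(\kappa,1)$, and the two outcomes have $(\Gamma/\Gamma^*,S/S^*)$ at least $(1,\kappa/\sigma)$ and $(\sigma,1)$. Since $F_\kappa(\sigma)\ge1$, some average of them has $\Gamma\ge\phi\Gamma^*$ and $S\ge\psi S^*$. Lemmas~\ref{lem:surplus} and~\ref{lem:gini}(i) supply the refunds.

Suppose that~\eqref{eq:angles} fails. By continuity, it also fails for some $\kappa'\in(\kappa,1)$, so $F_{\kappa'}(\sigma)<1$ for some $\sigma\in(\kappa',1)$. No point of the segment from $(1,\kappa'/\sigma)$ to $(\sigma,1)$ is at least $(\phi,\psi)$. By compactness, there is an $\eta>0$ such that no point of it is at least $(\phi-2\eta,\psi-2\eta)$. Take the instance of Lemma~\ref{lem:extremal}, with $\beta$ small enough for Lemma~\ref{lem:gini}(ii). A $(\phi,\psi)$-optimal rotation would have $0\le S\le S^*$, and hence $\Gamma/\Gamma^*\ge\phi$ and $S/S^*\ge\psi-\eta$. But averaging the bounds of Lemma~\ref{lem:extremal} shows that $(\Gamma/\Gamma^*,S/S^*)$ is at most a point of the segment plus $(\eta,\eta)$. This contradicts the choice of $\eta$.
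\end{proof}

\section{Discussion}\label{sec:discussion}

If the two shares are required to be equal, the best guarantee is $\sqrt\kappa$ for fixed tolls and $(1+\sqrt\kappa)/2$ for rotations. For example, take quartic travel times and withhold ten percent of the revenue. The untolled cost may then be almost $40\%$ above the optimum with no user-favorable improvement available. If it is $50\%$ above the optimum, fixed tolls guarantee about $45\%$ of each benchmark, and rotations about $72\%$.

We have measured efficiency by the total system cost $C$, as in~\cite{jalota}. This is appropriate when the withheld revenue is a transfer to other uses, or when congestion itself is the target of policy. If the withheld revenue is pure waste, one may prefer to measure efficiency by $N$. The two objectives then agree, by Lemmas~\ref{lem:surplus} and~\ref{lem:gini}(i), and the relevant limit is Corollary~\ref{cor:threshold}.

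Our bounds describe the worst case and are not predictions for a particular city. The instances that attain them have a very wide range of values-of-time, whereas Proposition~\ref{prop:small} needs almost no range but does not attain the sharp constants. The positive results inherit from~\cite{jalota} the assumptions that user attributes are known and that refunds may be negative. The lower bounds assume nonnegative tolls that do not depend on the group, and they count no benefit to road users from the withheld revenue.

\section{Conclusion}\label{sec:conclusion}

The agreement between efficiency and equity in CPRR schemes depends on refunding all of the revenue. For every positive withheld share, we found the exact threshold for Pareto improvement and the exact worst-case trade-offs between cost saving and Gini reduction, for both fixed and rotating tolls.

Several questions remain. We do not know the exact trade-off when the ratio between values-of-time is bounded, or when all users share one O-D pair. It would also be useful to know how much of the loss can be avoided with group-specific tolls, since these remove the incentive constraints on which Lemma~\ref{lem:module} rests.

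\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:surplus}}

Substitute $c_g=\mu_{\0}^g-\mu^g+r_g$. Then $q_g=\tilde q_g+\beta c_g$, and the refunds are user-favorable exactly when $\cc\ge\0$. By~\eqref{eq:identity}, the budget condition is equivalent to
\[
\sum_g d_gc_g=C_{\0}-(C+\Pi)+(1-\lambda)\Pi=S .
\]
All of these relations are preserved by averaging, so they also hold for rotations.

For the maxima, let $B=C_{\0}/(\lambda\min_g d_g)$. An outcome with $S\ge0$ satisfies
\[
\lambda\sum_g d_g\mu^g=\lambda(C+\Pi)\le N\le C_{\0},
\]
so $\mu^g\le B$ for all $g$. In particular, every edge with positive flow has a toll of at most $B$. Lower every toll that exceeds $B$ to $B$. The paths affected still cost at least $B$, so the flow remains an equilibrium, and $C$ and $\Pi$ are unchanged. It therefore suffices to consider outcomes with $\ttau\in[0,B]^E$ and $S\ge0$. These form a compact set that contains an untolled equilibrium, and $\Gamma$ and $S$ are continuous on it. \qed

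\subsection{Proof of Lemma~\ref{lem:gini}}

Write $W(\q)=Q(\q)/(\bar d\,Y(\q))$, where
\[
Q(\q)=\tfrac12\sum_{g,g'}d_gd_{g'}|q_g-q_{g'}|,\qquad Y(\q)=\sum_g d_gq_g,\qquad\bar d=\sum_g d_g .
\]
Let $Q_0$, $Y_0$ and $W_0$ be the values at $\tilde\q$.

(i) Clearly $\Delta(0)=0$. Any additional surplus can be shared equally, which preserves $Q$ and raises $Y$. So $\Delta$ is nondecreasing, and hence nonnegative. Let $\cc$ attain the minimum in the definition of $\Delta(S)$, and put $Y_1=Y_0+\beta S$. Since $Q$ is convex and $Y$ is linear,
\[
W(\tilde\q+\alpha\beta\cc)\le\frac{(1-\alpha)Y_0W_0+\alpha Y_1\big(W_0-\Delta(S)\big)}{(1-\alpha)Y_0+\alpha Y_1}\le W_0-\alpha\Delta(S),
\]
where the last step uses $Y_1\ge Y_0$.

(ii) Let $\ell$ be the group with the lowest ex-ante income. For small $\beta$, it has the strictly lowest income in $\tilde\q+\beta\cc$ for all $\cc\ge\0$ with $\sum_g d_gc_g\le C_{\0}$. Apply the transfers one group at a time. While the income of group $g$ is being raised, the users with a higher income have mass at most $\bar d-d_\ell$. So this transfer lowers $Q$ by at most $\beta c_gd_g(\bar d-d_\ell)$, with equality for $g=\ell$. The final value of $Y$ depends only on $S$. It is thus optimal to give the whole surplus to group $\ell$, in agreement with the max-min rule of~\cite[Proposition 3]{jalota}. For $S\le C_{\0}$ we obtain
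\[
\Delta(S)=\frac{Q_0}{\bar d\,Y_0}-\frac{Q_0-\beta S(\bar d-d_\ell)}{\bar d\,(Y_0+\beta S)}
=\frac{Q_0+(\bar d-d_\ell)Y_0}{\bar d\,Y_0}\cdot\frac{\beta S}{Y_0+\beta S}.
\]
This is positive for $S>0$, and it gives $\Delta(\alpha S)/\Delta(S)\le\alpha(1+\beta C_{\0}/Y_0)$. As $\beta\to0$, the quantity $Y_0$ tends to the total ex-ante income, so $\beta C_{\0}/Y_0\le\eta$ for small $\beta$. \qed

\end{document}
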